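# Group Selection Can Dominate the Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear regression with coefficients divided into $m$ non-overlapping groups, at most $k$ of which are nonzero. The standard benchmark is the oracle, that is, least squares on the true groups. We show that the oracle can be beaten without any condition on the signal strength. If the design has bounded sparse condition number and every group has at least $C\log m$ coefficients, a polynomial-time estimator has strictly smaller risk than the oracle at every signal with $k$ nonzero groups. Moreover, the minimax risk with unknown groups equals the minimax risk with known groups, exactly and in finite samples. For nearly orthogonal designs, we prove that the critical group size for this equality is $(2+o(1))\log m/(1-\log 2)$. Above it, every stationary solution of a suitable logarithmic group penalty is exactly minimax. An estimator with the same guarantee can be computed by thresholding followed by the alternating direction method of multipliers (ADMM).

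**Keywords:** Group sparsity, Minimax risk, Nonconvex regularization, Oracle property, Stein shrinkage

## 1 Introduction

Features often enter a statistical model in groups, such as the dummy variables of a factor or the spline basis of a covariate. Group LASSO [22] and its nonconvex counterparts, including group SCAD, group MCP [11], and group LOG [13], select a few of these groups and estimate their coefficients. Such methods are judged against the oracle, which is told the nonzero groups and fits them by least squares. Matching the oracle has been the main motivation for nonconvex regularization since Fan and Li [9].

The classical oracle property requires all nonzero coefficients to be large. Leeb and Pötscher [15] showed that, in fixed dimension, estimators that consistently detect zero coefficients have unbounded worst-case risk relative to least squares. Ndaoud [17] located the signal strength below which the oracle risk is unattainable under ordinary sparsity. For $k$ out of $m$ groups of size $B$, the minimax prediction risk is of order $kB+k\log(em/k)$ [16, 18], while the oracle risk is $kB$. These bounds hold up to constant factors, so they do not determine the cost of selection when the groups are large.

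Shrinkage gives finer comparisons. The James–Stein estimator [12] and its multiple-shrinkage and thresholding variants [10, 25] dominate least squares on the *full* model. Blockwise James–Stein thresholding satisfies oracle inequalities in the sequence model [5] and has been adapted to regression [19]. Closest to our work, Donoho, Johnstone, and Montanari [8] showed that its worst-case denoising risk per coordinate approaches the oracle's as $B\to\infty$ with $k/m$ fixed. They applied this to noiseless compressed sensing; see also [7]. Their bound leaves a positive excess for each group, active or not.

Our starting point is an observation of Ke, Shin, Lou, and Ahn [14, Table 3]: in their simulations, group LOG has a slightly smaller average error than the oracle. A logarithmic penalty shrinks a large group $x_j$ by a multiple of $x_j/\|x_j\|^2$, as the James–Stein rule does. We ask whether this gain can pay for the entire cost of selection, at every signal. We prove that it can once $B\ge C\log m$. At unit noise level, our estimator satisfies
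$$\mathbb E\|A(\hat x-x^*)\|^2\le kB-c\sum_{j:\,x_j^*\ne0}\frac{B^2}{B+\|x_j^*\|^2}$$
for every $x^*$ with $k$ nonzero groups, and the minimax risk is exactly $kB$. To our knowledge, neither the domination nor the exact value was known in high-dimensional regression.

The difficulty is that the Stein gain tends to zero as the signal grows. An error term of size $o(kB)$, or even $e^{-cB}$, would destroy the comparison. We therefore bound every effect of selection by a small multiple of the gain itself.

Our main contributions are the following.

1. For designs with any bounded sparse condition number, and groups of arbitrary sizes at least $C\log m$, we give a polynomial-time estimator that dominates the oracle in both prediction and estimation. This determines both minimax risks exactly (Theorem 14).
2. For nearly orthogonal designs and large $B$, we prove the same for every stationary solution of a class of logarithmic penalties. Group LOG requires only $B\ge7.5\log m$, and other members of the class reach any constant above $2/(1-\log2)\approx6.52$ (Theorem 7).
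3. We show that no estimator can dominate the oracle below this constant (Theorem 8).

Section 2 sets up the model and defines domination. Section 3 analyzes stationary solutions and proves the lower bound. Section 4 presents the algorithms, including the one for correlated designs, and Section 5 concludes.

## 2 The Proposed Framework

We observe
$$b=Ax^*+e,\qquad e\sim\mathcal N(0,I_n),\tag{1}$$
where $A\in\mathbb R^{n\times d}$ is fixed and the known noise level is scaled to one. The coordinates are partitioned into $m\ge2$ groups of sizes $B_1,\dots,B_m$, and $B\triangleq\min_jB_j$. We write $x_j$ for the subvector of group $j$, and $\|\cdot\|$ for the Euclidean or spectral norm.

For a set $T$ of groups, let $d(T)\triangleq\sum_{j\in T}B_j$, $G_T\triangleq A_T^\top A_T$, $A_T^\dagger\triangleq G_T^{-1}A_T^\top$, and $P_T\triangleq A_TA_T^\dagger$. Subvectors are padded with zeros when needed. Fix $1\le k\le m$, let $\Theta_k$ be the set of vectors with at most $k$ nonzero groups, and put $s\triangleq\max_{|T|=k}d(T)$. We consider two assumptions on the design.

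**(A1).** For some $\kappa,K\ge1$, the eigenvalues of $G_T$ lie in $[1/\kappa,1]$ whenever $d(T)\le Ks$.

**(A2).** All groups have size $B$, and (A1) holds with $K=3$ and $1/\kappa=1-\delta$, where $0<\delta\le1/2$.

Assumption (A1) is the group version of the sparse Riesz condition [23], normalized so that its upper constant is one. For example, suppose $B\ge\log m$ and the rows of $A$ are i.i.d. centered Gaussian with a covariance of bounded condition number. After rescaling, (A1) holds with high probability once $n\ge Cs$, by singular value bounds [21] and a union bound.

We treat prediction and estimation together through the loss
$$\ell(x)\triangleq\|\Lambda(x-x^*)\|^2,\qquad\Lambda\in\{A,I\}.$$
Let $S$ be the set of nonzero groups of $x^*\in\Theta_k$. The oracle is $x^o\triangleq A_S^\dagger b$, and its error is $\xi\triangleq x^o-x^*=A_S^\dagger e$. Its risk is $r(S)$, where $r(T)\triangleq\|\Lambda A_T^\dagger\|_F^2$ equals $d(T)$ or $\operatorname{tr}G_T^{-1}$. For $j\notin T$ and sets covered by (A1),
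$$B_j\le r(T\cup\{j\})-r(T)\le\kappa B_j.\tag{2}$$
Indeed, by block inversion, $G_{T\cup\{j\}}^{-1}-(G_T^{-1}\oplus0)$ is positive semidefinite with rank $B_j$ and norm at most $\kappa$, and its $j$th diagonal block is at least $I$.

**Definition 1.** *An estimator $\hat x$ dominates the oracle with constant $c>0$ if, for both losses and every $x^*\in\Theta_k$,*
$$\mathbb E\,\ell(\hat x)\le r(S)-c\,\Gamma+e^{-cB}\,\mathbf 1\{|S|<k\},\qquad\Gamma\triangleq\sum_{j\in S}\frac{B_j^2}{B_j+\|x_j^*\|^2}.\tag{3}$$

Some remainder for $|S|<k$ is unavoidable, because the oracle has zero risk at $x^*=0$. The remainder does not affect the minimax risk $\mathcal R_k\triangleq\inf_{\hat x}\sup_{x^*\in\Theta_k}\mathbb E\,\ell(\hat x)$.

**Proposition 1.** *Let (A1) hold. Any estimator that dominates the oracle is minimax, and its existence implies $\mathcal R_k=\max_{|T|=k}r(T)$.*

*Proof.* By (2) and (3), its risk is at most $\max_{|T|=k}r(T)$. Conversely, the prior $\mathcal N(0,tI)$ on a fixed set $T$ has Bayes risk $\operatorname{tr}[\Lambda_T(G_T+t^{-1}I)^{-1}\Lambda_T^\top]$, which tends to $r(T)$ as $t\to\infty$. □

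Under (A2), we study the formulation of [14] with the least squares loss and a bound on the number of groups,
$$\min_{x\in\Theta_k}\ F(x)\triangleq\frac12\|Ax-b\|^2+\tau^2\sum_{j=1}^mp(\|x_j\|/\tau),\qquad\tau^2=\alpha B.\tag{4}$$
The function $p$ is subject to the following assumptions.

**(P1).** $p$ is $C^2$, concave, and increasing on $[0,\infty)$, with $p(0)=0$, $p'(0)=1$, and $\inf p''>-1$.

**(P2).** $\theta\triangleq\sup_tp'(t)(t+p'(t))<2$, $\ \inf_t(1+t)p'(t)>0$, and $\sup_t(1+t)^2|p''(t)|<\infty$.

Note that $\theta\ge1$. Appendix A verifies these assumptions for group LOG with $\theta=1.04$, for the log-sum penalty with $\theta$ arbitrarily close to one, and for the James–Stein penalty with $\theta=1$.

## 3 Theoretical analysis

Section 3.1 gives two lemmas used throughout the paper. Section 3.2 shows that the stationary solutions of (4) dominate the oracle, and Section 3.3 shows that the required group size is optimal.

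**Notations:** The letters $c,C$ denote positive constants that may change between lines. They never depend on $n,m,k,A,x^*$, or the group sizes. Put $\mathcal I(a)\triangleq(a-1-\log a)/2$. For fixed $a>1$, the bound $t_++t_+^2\le Ce^{(1-1/a)t/2}$ gives
$$\mathbb E(\chi_B^2-aB)_++\mathbb E(\chi_B^2-aB)_+^2\le Ce^{-B\mathcal I(a)}.\tag{5}$$

### 3.1 Shrinkage and a criterion for domination

For $\tau>0$ and $y\in\mathbb R^{B_j}$, define
$$\eta(y)\triangleq\operatorname*{argmin}_x\ \tfrac12\|x-y\|^2+\tau^2p(\|x\|/\tau),\qquad\Phi(y)\triangleq y-\eta(y),\qquad h(y)\triangleq\frac{\tau^2}{\tau^2+\|y\|^2}.$$
The minimized function is strictly convex by (P1). On $\mathbb R^d$, the maps $\eta$ and $\Phi$ act group by group.

**Lemma 2.** *Let (P1)–(P2) hold. The map $\eta$ is $C$-Lipschitz and vanishes exactly on $\{\|y\|\le\tau\}$. We have $\|\Phi(y)\|\le\tau$ and $\Phi(y)=\psi(y)y$ for a scalar $\psi(y)$, with*
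$$ch\le\psi\le Ch,\qquad\|\Phi\|^2\le\theta\tau^2\psi,\qquad\|\Phi(y')-\Phi(y)\|\le C\sqrt{h(y)}\,\|y'-y\|.\tag{6}$$
*Let $(g,Y)$ be jointly Gaussian, with $\mathbb Eg=0$ and $Y$ nondegenerate. If $\operatorname{Cov}(g,Y)$ is symmetric with eigenvalues in $[1,\kappa']$, then*
$$\mathbb E\langle g,\Phi(Y)\rangle\ge\mathbb E\big[(B_j-1)\psi(Y)-C\kappa'h(Y)\big].\tag{7}$$

*Proof.* If $\|y\|\le\tau$, then $\Phi(y)=y$. Otherwise $\|y\|=\tau(t+p'(t))$ for a unique $t>0$, and $\|\Phi(y)\|=\tau p'(t)$. Thus $\psi=p'(t)/(t+p'(t))$. Since $\max\{1,t\}\le t+p'(t)\le1+t$, the first two bounds in (6) follow from (P2).

The Jacobian of $\Phi$ has eigenvalue $\psi$ on $y^\perp$. Its radial eigenvalue is $1$ inside the ball and $p''(t)/(1+p''(t))$ outside, and so is at most $Ch$ in absolute value. This proves the Lipschitz property. It also proves the last bound in (6) when $\|y\|\le\tau$ or $\|y'-y\|\le\|y\|/2$. In the remaining case, $\sqrt{h(y)}\|y'-y\|\ge\tau/3$, and $\|\Phi\|\le\tau$ suffices.

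Finally, Stein's identity [20] states that $\mathbb E\langle g,\Phi(Y)\rangle=\mathbb E\operatorname{tr}[\operatorname{Cov}(g,Y)\nabla\Phi(Y)]$. The eigenvalues above give (7). □

We use $\tau_j^2=\alpha B_j$ in group $j$, with $\alpha\in[1,2]$, and write $h_j\triangleq h(x_j^o)$. The empirical counterpart of $\Gamma$ is $H\triangleq\sum_{j\in S}\tau_j^2h_j$. Since $\mathbb E\|x_j^o\|^2\le\|x_j^*\|^2+\kappa B_j$, inequality (6) and Jensen's inequality give
$$\|\Phi(x^o)\|^2\le CH,\qquad\mathbb EH\ge c\,\Gamma.\tag{8}$$

The next lemma deals with the vanishing of $\Gamma$ at strong signals.

**Lemma 3.** *Let $c_1,C_1>0$. Suppose that, for each loss and each $x^*\in\Theta_k$, there are random variables $Z$ and $V\ge0$ such that:*

*(i) $\ell(\hat x)\le\ell(x^o)-Z+C_1V$;*

*(ii) $\ell(\hat x)\le\ell(x^o)-Z+C_1\Gamma V$ whenever $|S|=k$, $\Gamma\le1$, and $V\le c_1B^2/\Gamma$;*

*(iii) $\mathbb EZ\ge c_1\Gamma$ and $\mathbb EV^2\le C_1e^{-c_1B}$.*

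*If $B\ge B_0(c_1,C_1)$, then $\hat x$ dominates the oracle with constant $c_1/4$.*

*Proof.* If $|S|<k$, take expectations in (i). If $|S|=k$, then (i) and (ii) show that, in every case,
$$\ell(\hat x)\le\ell(x^o)-Z+C_1\Gamma\Big(V+\frac{V^2}{c_1B^2}\Big).$$
For large $B$, the last term has expectation at most $c_1\Gamma/2$. □

### 3.2 Risk of stationary solutions

Let (A2) hold, and put $y(x)\triangleq x+A^\top(b-Ax)$. The following notion is a penalized group version of the $L$-stationarity of Beck and Eldar [1].

**Definition 2.** *A proximal step from $x$ selects a set $T$ of $k$ groups with the largest $\|y_j(x)\|$ and returns $x^+\triangleq\eta(y(x))_T$. A point $x\in\Theta_k$ is a stationary solution of (4) if $x=x^+$ for some choice of ties.*

This definition covers two natural kinds of solutions. To see this, consider
$$u\mapsto F(u)+\tfrac12\|u-x\|^2-\tfrac12\|A(u-x)\|^2,$$
which equals $\sum_j[\frac12\|u_j-y_j(x)\|^2+\tau^2p(\|u_j\|/\tau)]$ up to a constant. The decrease obtained by activating group $j$ is zero for $\|y_j\|\le\tau$ and strictly increasing afterwards. Hence the minimizers over $\Theta_k$ are the proximal steps from $x$.

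This function majorizes $F$ on $\Theta_k$ with equality at $x$, so every global minimizer of (4) is stationary. It is also convex and has the same directional derivatives as $F$ at $x$. Therefore every directional stationary point of $F$ in the sense of [14] that lies in $\Theta_k$ is stationary as well.

Fix $\alpha\in(1,2/\theta)$ and $0<\beta<\mathcal I(\alpha)$. Choose $1<\alpha_1<\alpha_0<\alpha$ with $\mathcal I(\alpha_1)>\beta$, and let $\tau_0^2\triangleq\alpha_0B$. In this subsection, $c$ and $C$ depend only on $p,\alpha,\beta$, and in particular not on $\delta$. Besides $\xi$, we use three linear functions of the noise,
$$\zeta\triangleq A^\top(I-P_S)e,\qquad g\triangleq G_S^{-1}(\Lambda^\top\Lambda\xi)_S,\qquad g'\triangleq\Lambda^\top\Lambda\xi-A^\top Ag.$$
Both $\zeta$ and $g'$ vanish on $S$. We measure unusually large noise by
$$N\triangleq\max_{u\in\{\xi,\zeta,g,g'\}}\ \max_{|U|\le k}\Big(\sum_{j\in U}(\|u_j\|-\tau_0)_+^2\Big)^{1/2}.$$

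**Lemma 4.** *If $\delta$ is small and $\log m\le\beta B$, then $\mathbb EN^4\le Ce^{-cB}$.*

*Proof.* For $\Lambda=A$, we have $g=\xi$ and $g'=0$. For $\Lambda=I$, we have $g=G_S^{-1}\xi$, and $g'=-A^\top Ag$ outside $S$. Each map $e\mapsto u_U$ in the definition of $N$ therefore has norm at most $\kappa^{3/2}$. Hence $N$ is $\kappa^{3/2}$-Lipschitz in $e$, and $\|u_j\|^2$ is stochastically smaller than $\kappa^3\chi_B^2$.

Take $\delta$ so small that $\kappa^3\alpha_1\le\alpha_0$. Since $(\|u_j\|-\tau_0)_+^2\le(\|u_j\|^2-\tau_0^2)_+$, inequality (5) gives $\mathbb EN^2\le Cme^{-B\mathcal I(\alpha_1)}\le Ce^{-cB}$. The Gaussian Poincaré inequality $\operatorname{Var}f(e)\le\mathbb E\|\nabla f(e)\|^2$ [4] yields $\mathbb EN^4\le(\mathbb EN^2)^2+4\kappa^3\mathbb EN^2$. □

We compare all solutions with the shrunken oracle $\tilde x\triangleq\eta(x^o)$, on the scale $\omega\triangleq\delta\sqrt H+N$. We have $y(x)=x^o+\zeta+(I-A^\top A)(x-x^o)$. Thus, for $x\in\Theta_k$ and $|T|\le k$, Assumption (A2) gives
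$$\|(y(x)-x^o-\zeta)_{S\cup T}\|\le\delta\|x-x^o\|\le\delta\|x-\tilde x\|+C\delta\sqrt H.\tag{9}$$
The next lemma follows the usual analysis of iterative hard thresholding [3].

**Lemma 5.** *There is a constant $C_*$ such that, for small $\delta$ and all $x\in\Theta_k$,*
$$\|x^+-\tilde x\|\le\tfrac12\|x-\tilde x\|+C_*\omega.$$

*Proof.* Let $T$ be the selected set and $z\triangleq\eta(y(x))_{S\cup T}$. Lemma 2 gives $\|\eta(\zeta)_{T\setminus S}\|\le CN$, so $\|z-\tilde x\|\le C\delta\|x-\tilde x\|+C\omega$ by (9). Since $x^+$ is a closest point to $z$ in $\Theta_k$ and $\tilde x\in\Theta_k$, we have $\|x^+-\tilde x\|\le2\|z-\tilde x\|$. □

We call $\hat x$ *regular* if it is supported in a set $T$ of $k$ groups such that
$$\hat x_j=\eta(y_j(\hat x))\ \text{ for }j\in T,\qquad\|\tilde x_{S\setminus T}\|\le(2C_*+1)\omega.\tag{10}$$
By Lemma 5, every stationary solution is regular.

**Lemma 6.** *Let $\delta$ be small and $B$ large. Every regular $\hat x$ satisfies (i) and (ii) of Lemma 3 with*
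$$V=N^2,\qquad Z=2\langle g,\Phi(x^o)\rangle-\|\Phi(x^o)\|^2-C'\delta H.$$
*The constant $C_1$ may depend on $\delta$, but $C'$ does not.*

*Proof.* Let $w\triangleq A^\top(b-A\hat x)$. Since $A_S^\top A(\hat x-x^o)=-w_S$ and $\Lambda^\top\Lambda\xi=A^\top Ag+g'$, expanding the loss gives
$$\ell(\hat x)\le\ell(x^o)-2\langle g,w\rangle+2\langle g',\hat x\rangle+\|\hat x-x^o\|^2.\tag{11}$$
Put $\Delta\triangleq(y(\hat x)-x^o-\zeta)_{S\cup T}$. By (10), $\|\hat x-\tilde x\|\le C\|\Delta\|+C\omega$. Together with (9), this implies
$$\|\Delta\|+\|\hat x-\tilde x\|\le C\omega.\tag{12}$$
Let $\Omega\triangleq\omega\sqrt H+\omega^2$. By (8) and (12), the last term of (11) is at most $\|\Phi(x^o)\|^2+C\Omega$.

Next, set $f\triangleq w_S-\Phi(x^o)=(\Delta-\hat x+\tilde x)_S$, so that $\|f\|\le C\omega$. There are three cases for $j\in S$.

- If $j\in T$, then $f_j=\Phi(x_j^o+\Delta_j)-\Phi(x_j^o)$, so $\|f_j\|\le C\sqrt{h_j}\|\Delta_j\|$.
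- If $j\notin T$ and $\|x_j^o\|\le2\tau$, then $\|f_j\|\le\sqrt{5h_j}\|f_j\|$.
- If $j\notin T$ and $\|x_j^o\|>2\tau$, then $\tau\|f_j\|\le\|\tilde x_j\|\|f_j\|$.

The Cauchy–Schwarz inequality gives $\tau\sum_j\|f_j\|\le C\Omega$. Hence
$$|\langle g,f\rangle|\le\tau\sum_j\|f_j\|+N\|f\|\le C\Omega.$$

If $j\notin S$ and $\hat x_j\ne0$, then $\|\zeta_j+\Delta_j\|>\tau$. Thus $\tau-\tau_0\le(\|\zeta_j\|-\tau_0)_++\|\Delta_j\|$. As $\tau_0\le C(\tau-\tau_0)$, such groups satisfy
$$\|g_j'\|\le(\|g_j'\|-\tau_0)_++C(\|\zeta_j\|-\tau_0)_++C\|\Delta_j\|.$$
It follows that $|\langle g',\hat x\rangle|\le C\omega\|\hat x_{T\setminus S}\|\le C\omega^2$. Substituting these bounds into (11), and using $\Omega\le3\delta H+(2+1/\delta)N^2$, proves (i).

For (ii), let $|S|=k$, $\Gamma\le1$, and $N\le\sqrt{c_1}R$, where $R\triangleq B/\sqrt\Gamma\ge B$. Each $j\in S$ has $\|x_j^*\|^2\ge R^2-B\ge R^2/2$. For small $c_1$ and large $B$, we obtain $\|\xi_j\|\le\tau+N\le\|x_j^*\|/2$. Consequently,
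$$H\le16\Gamma,\qquad\|\tilde x_j\|\ge R/4>(2C_*+1)\omega\quad\text{for all }j\in S.$$
Now (10) forces $T=S$. Then $\|\hat x-\tilde x\|\le C\|\Delta\|$, so (12) holds with $\delta\sqrt H$ in place of $\omega$. Also $\langle g',\hat x\rangle=0$, and only the first of the three cases occurs. Therefore
$$|\langle g,f\rangle|\le(\tau+N)\sum_j\|f_j\|\le C(1+N/\tau)\delta H\le C\delta H+C\Gamma N^2,$$
and (ii) follows from (11). □

**Theorem 7.** (stationary solutions) *Let (P1)–(P2) hold, $1<\alpha<2/\theta$, and $0<\beta<\mathcal I(\alpha)$. There exist $\delta,c,B_0>0$ with the following property. If (A2) holds and $B\ge\max\{B_0,\beta^{-1}\log m\}$, then any estimator that returns a stationary solution of (4), or more generally a regular point, dominates the oracle with constant $c$.*

*Proof.* By Lemmas 3, 4, and 6, it remains to bound $\mathbb EZ$. For $j\in S$, the matrix $\operatorname{Cov}(g_j,x_j^o)$ is a diagonal block of $G_S^{-1}$ or $G_S^{-2}$, so its eigenvalues lie in $[1,4]$. By (6) and (7),
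$$\mathbb EZ\ge\sum_{j\in S}\mathbb E\big[((2-\theta\alpha)B-2)\psi(x_j^o)-Ch_j\big]-C'\delta\,\mathbb EH\ge\Big(c-\frac CB-C'\delta\Big)\mathbb EH.$$
Choose $\delta$ small, then $B_0$ large, and apply (8). □

Theorem 4 of [14] bounds the error of a stationary solution under a condition on the inactive groups of that solution. Theorem 7 asks only that the solution have at most $k$ nonzero groups, and it compares the risk with the oracle's without a constant factor. With $\theta$ close to $1$ and $\alpha$ close to $2$, it applies for any
$$\beta^{-1}>\frac1{\mathcal I(2)}=\frac2{1-\log2}.$$

### 3.3 Necessity of large groups

For the converse, we hide one weak group among the inactive ones. We combine the single-spike prior of sparse minimax theory with a standard change of measure.

**Theorem 8.** (lower bound) *Let all groups have size $B$, let $m\ge2k$, and let (A1) hold with $K=2$. For each $\beta>\mathcal I(1+\kappa^2)$, there exist $c,B_0>0$, depending only on $\beta$ and $\kappa$, such that for both losses*
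$$\mathcal R_k\ge\max_{|T|=k}r(T)+cB\qquad\text{whenever }B_0\le B\le\beta^{-1}\log m.$$

*Proof.* Choose $u>\kappa^2$ with $\mathcal I(1+u)<\beta$. Remove one group from a maximizer of $r$, and call the remaining set $T_0$. Let $J$ be uniform on the $m'\ge m/2$ groups outside $T_0$. Let $X$ be supported on $J$, with $X_J\sim\mathcal N(0,uI)$. Our prior is $x^*=X+Y$, where $Y\sim\mathcal N(0,tI)$ on $T_0$ is independent of $X$.

Let $\Pi$ be the orthogonal projection onto the range of $\Lambda_{T_0}$. The Bayes risk is at least the sum of the Bayes risks for $\Pi\Lambda x^*$ and for $(I-\Pi)\Lambda x^*=(I-\Pi)\Lambda X$. After revealing $X$, the first risk tends to $r(T_0)$ as $t\to\infty$.

For the second risk, reveal $Y$, so that we observe $AX+e$. Draw $(J',X')$ from the posterior, conditionally independently of $(J,X)$. By (A1) on $k+1$ groups, this risk is
$$\tfrac12\mathbb E\|(I-\Pi)\Lambda(X-X')\|^2\ge\frac1{2\kappa}\mathbb E\|X-X'\|^2\ge\frac1\kappa\mathbb E\big[\|X\|^2\mathbf 1\{J\ne J'\}\big].\tag{13}$$

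Let $f_j$ be the likelihood ratio of $AX+e$ given $J=j$, relative to pure noise. Given $J=j$, the variable $\log f_j$ is distributed as $\frac12\sum_{i=1}^B(u\lambda_iz_i^2-\log(1+u\lambda_i))$. Here the $z_i$ are independent standard normals, and $\lambda_i\le1$ are the eigenvalues of $A_j^\top A_j$. Its mean is at most $B\mathcal I(1+u)$ and its variance is at most $Bu^2/2$.

Put $t_0\triangleq B(\beta+\mathcal I(1+u))/2$. Write $\pi_j$ for the posterior probabilities and $\mathbb E_0$ for expectation under pure noise. Chebyshev's inequality gives
$$\mathbb P(J=J')=\frac1{m'}\sum_j\mathbb E_0[f_j\pi_j]\le\mathbb P(\log f_J>t_0)+\frac{e^{t_0}}{m'}\le\frac CB.$$
Since $\mathbb E\|X\|^2=uB$ and $\mathbb E\|X\|^4\le3u^2B^2$, the right side of (13) is at least $(uB/\kappa)(1-CB^{-1/2})$. By (2), $r(T_0)\ge\max_{|T|=k}r(T)-\kappa B$. The claim follows from $u/\kappa>\kappa$. □

As $\kappa\to1$, we have $\mathcal I(1+\kappa^2)\to\mathcal I(2)$. Theorems 7 and 8 therefore identify $2/(1-\log2)$ as the sharp constant, both for domination and for the equality in Proposition 1. The threshold involves $\log m$ even when $k$ is proportional to $m$, although the minimax rate involves only $\log(em/k)$.

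## 4 Our algorithms

Section 4.1 computes an estimator that attains the sharp threshold. Section 4.2 removes the near-orthogonality assumption and allows unequal group sizes.

### 4.1 ADMM for nearly orthogonal designs

We select groups by proximal steps and then run the ADMM iteration of [14], with penalty parameter one, on the selected groups.

**Algorithm 1.** Thresholding followed by ADMM

1. From $x=0$, take $t=\lceil\log_2((1+2\|b\|^2/\tau^2)/\delta)\rceil$ proximal steps. Let $T$ be the last selected set.
2. From $z=v=0\in\mathbb R^{d(T)}$, iterate
$$x\leftarrow\eta(z-v),\qquad z\leftarrow(G_T+I)^{-1}(A_T^\top b+x+v),\qquad v\leftarrow v+x-z.$$

**Corollary 9.** *In the setting of Theorem 7, with $\delta$ small enough, Step 2 converges linearly at rate $3/4$, and its limit dominates the oracle.*

*Proof.* If $S\ne\emptyset$, then $\|x^o\|^2\le2\|b\|^2$ implies $\sqrt H\ge\tau^2(\tau^2+2\|b\|^2)^{-1/2}$. Hence $2^{-t}\|\tilde x\|\le\delta\sqrt H$, which also holds if $S=\emptyset$. Iterating Lemma 5 gives the second condition in (10).

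After each ADMM iteration, $u\triangleq z+v$ satisfies $z=(G_T+I)^{-1}(A_T^\top b+u)$. The next value of $u$ is $\frac12u+(\eta-\frac12I)(2z-u)$. The map $u\mapsto2z-u$ has Lipschitz constant $\|(I+G_T)^{-1}(I-G_T)\|\le\delta$. The iteration is thus a contraction with factor $\frac12+C\delta\le\frac34$. At its fixed point, $x=z$ and $v=G_Tx-A_T^\top b$, which gives the first condition in (10). □

### 4.2 Correlated designs

When $\kappa$ is large, correlated groups can mask each other, and (9) no longer gives a contraction. We instead use forward–backward selection in the spirit of Zhang [24], with the expected contribution of the noise subtracted from each score. Define
$$Q(T)\triangleq\|b-P_Tb\|^2+d(T),\qquad q_j(T)\triangleq Q(T\setminus\{j\})-Q(T\cup\{j\})=\|\Pi_{T,j}b\|^2-B_j,$$
where $\Pi_{T,j}\triangleq P_{T\cup\{j\}}-P_{T\setminus\{j\}}$. We call $T$ *$\lambda$-stable* if $q_j(T)\ge\lambda B_j$ for $j\in T$ and $q_j(T)\le2\lambda B_j$ for $j\notin T$. The parameters $a_1,a_2,a_3\in(0,1)$ and $K_0$ below depend only on $\kappa$.

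**Algorithm 2.** Search, prune, and shrink

1. Set $T=\emptyset$ and $\lambda=2^ia_1$, where $i\ge0$ is the smallest integer with $\lambda\ge\|b\|^2$.
2. While $\lambda>a_1$, run the following stage.
   - Starting from $T$, add a group with $q_j>\lambda B_j$ or delete a group with $q_j<\lambda B_j/2$, one at a time. Scores refer to the current set. Stop when this set is $(\lambda/2)$-stable.
   - If at any time the dimension of the current set plus the total size of the groups moved in this stage exceeds $K_0s$, discard the stage and go to Step 3.
   - Otherwise, replace $T$ by the current set and $\lambda$ by $\lambda/2$.
3. Let $\hat T=\{j\in T:q_j(T)>a_2B_j\}$. If $|\hat T|>k$, retain only the $k$ groups with the largest scores.
4. With $\bar x=A_{\hat T}^\dagger b$, return $\hat x_j=\big(1-a_3\min\{1,B_j/\|\bar x_j\|^2\}\big)\bar x_j$.

There are $O(\log(2+\|b\|))$ stages. Each has $O(s/B)$ moves, and each move needs $O(m)$ least squares fits.

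We assume (A1) with $K=K_0+2$ and consider sets with $d(T)\le(K_0+1)s$, which include all sets visited. Put $\mu\triangleq Ax^*$ and
$$d_+(T)\triangleq d(T\setminus S),\qquad d_-(T)\triangleq d(S\setminus T),\qquad\nu(T)\triangleq\|x^*_{S\setminus T}\|^2.$$
By (A1),
$$\|A_T^\dagger\mu-x^*\|^2\le\kappa\|(I-P_T)\mu\|^2\le\kappa\nu(T).\tag{14}$$
A *pair* $(T,U)$ consists of such a set $T$ together with either a subset $U\subseteq T$ or the set $U=S\setminus T$. For a pair, let $M_{T,U}\triangleq\sum_{j\in U}\Pi_{T,j}$ and $\bar q(T,U)\triangleq\mu^\top M_{T,U}\mu$. Thus $\bar q(T,U)$ is the mean of $\sum_{j\in U}q_j(T)$.

**Lemma 10.** *Every pair satisfies $\|M_{T,U}\|\le\kappa$. Moreover,*
$$\begin{aligned}\bar q(T,S\setminus T)&\ge\nu(T)/\kappa^2,\\\bar q(T,U)&\le\kappa\nu(T)&&\text{if }U\subseteq T\setminus S,\\\|x_U^*\|^2&\le2\kappa\bar q(T,U)+2\kappa\nu(T)&&\text{if }U\subseteq T\cap S.\end{aligned}$$

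*Proof.* For $U=S\setminus T$, let $\tilde A\triangleq(I-P_T)A_U$. Its Gram matrix is a Schur complement of $G_{T\cup S}$, so its eigenvalues lie in $[1/\kappa,1]$. Since $\Pi_{T,j}$ projects onto the range of $\tilde A_j$, we have $\tilde A\tilde A^\top\preceq M_{T,U}\preceq\kappa\tilde A\tilde A^\top$. The claims for this $U$ follow from $\tilde A^\top\mu=\tilde A^\top\tilde Ax_U^*$.

For $U\subseteq T$, let $\tilde A$ consist of the columns of $A_TG_T^{-1}$ that belong to $U$. Its Gram matrix has eigenvalues in $[1,\kappa]$, and $\Pi_{T,j}$ again projects onto the range of $\tilde A_j$. Hence $\kappa^{-1}\tilde A\tilde A^\top\preceq M_{T,U}\preceq\tilde A\tilde A^\top$. Now use $\tilde A^\top\mu=(A_T^\dagger\mu)_U$ and (14). □

We control the noise by a weighted union bound, as in [2]. The weights measure the distance from $S$, so the deterministic error term vanishes at the true model.

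**Lemma 11.** *Let $\epsilon\in(0,1)$ and $B\ge C\log m$, with constants depending on $\kappa$ and $\epsilon$. There is a random variable $W\ge0$ with $\mathbb EW^2\le Ce^{-cB}$ such that every pair satisfies*
$$\Big|\sum_{j\in U}q_j(T)-\bar q(T,U)\Big|\le\tfrac12\bar q(T,U)+\epsilon d(U)+E(T),\tag{15}$$
*where $E(T)\triangleq\epsilon\,d(T\triangle S)+W$. In addition,*
$$-E(T)\le Q(T)-Q(S)\le\tfrac32\nu(T)+E(T),\tag{16}$$
$$\ell(A_T^\dagger b)-\ell(x^o)\le\kappa d_+(T)-d_-(T)+\tfrac32\kappa\nu(T)+E(T),\tag{17}$$
$$\|A_T^\dagger b-x^o\|^2\le4\kappa\,d(T\triangle S)+\tfrac32\kappa\nu(T)+E(T).\tag{18}$$

*Proof.* Let $D\triangleq d(T\triangle S)+d(U)$, taking $U=\emptyset$ for (16)–(18). The map $A_T^\dagger-A_{T\cap S}^\dagger$ vanishes on the range of $A_{T\cap S}$ and on the orthogonal complement of the range of $A_T$. Its rank is thus at most $d_+(T)$. Exchanging $T$ and $S$, we find that $A_T^\dagger-A_S^\dagger$ has rank at most $d(T\triangle S)$. Its norm is at most $2\sqrt\kappa$.

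It follows that each of the four statistics has the form $X=e^\top Me+2\langle v,e\rangle+\text{const}$, where
$$M=M^\top,\qquad\|M\|\le4\kappa,\qquad\operatorname{rank}M\le2D,\qquad\|v\|^2\le4\kappa\varrho,$$
with $\varrho$ and $\mathbb EX$ as follows.

| $X$ | $\varrho$ | $\mathbb EX-\varrho$ |
|---|---|---|
| $\sum_{j\in U}q_j(T)$ | $\bar q(T,U)$ | $0$ |
| $Q(T)-Q(S)$ | $\lVert(I-P_T)\mu\rVert^2$ | $0$ |
| $\ell(A_T^\dagger b)-\ell(x^o)$ | $\ell(A_T^\dagger\mu)$ | $r(T)-r(S)$ |
| $\lVert A_T^\dagger b-x^o\rVert^2$ | $\lVert A_T^\dagger\mu-x^*\rVert^2$ | $\lVert A_T^\dagger-A_S^\dagger\rVert_F^2$ |

We have $2|\langle v,e\rangle|\le\varrho/2+8\kappa z^2$ for a standard normal $z$. Bernstein's inequality [21] states that
$$\mathbb P(|e^\top Me-\operatorname{tr}M|>t)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
Consequently, for $t\ge0$,
$$\mathbb P\big(|X-\mathbb EX|>\varrho/2+\epsilon D+t\big)\le4e^{-c(D+t)}.$$

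Let $W$ be the maximum of $(|X-\mathbb EX|-\varrho/2-\epsilon D)_+$ over all pairs and statistics. If $D=0$, then $X=0$. At most $(2m)^i$ pairs have $|T\triangle S|+|U|=i$, and they have $D\ge iB$. Summing over $i\ge1$ gives $\mathbb P(W>t)\le Ce^{-c(B+t)}$. The four inequalities follow from the table, (2), and (14). □

From now on we take $\epsilon=a_1/(16\kappa^3)$. In the next two lemmas, $C$ depends only on $\kappa$.

**Lemma 12.** *There is $K_0=K_0(\kappa)$ such that the set $T$ passed to Step 3 satisfies*
$$\nu(T)+a_1d_+(T)\le C\,(a_1d_-(T)+W).$$

*Proof.* First let $T$ be any $\lambda$-stable set with $\lambda\ge a_1$, and omit the argument $T$. Put $E'\triangleq2\epsilon(d_++d_-)+W$. Applying (15) and Lemma 10 with $U=S\setminus T$ and with $U=T\setminus S$ gives
$$\nu\le4\kappa^2\lambda d_-+2\kappa^2E',\qquad\lambda d_+\le\tfrac32\kappa\nu+E'\le6\kappa^3\lambda d_-+4\kappa^3E'.$$
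Since $4\kappa^3E'\le\lambda(d_++d_-)/2+4\kappa^3W$, we obtain
$$\nu+\lambda d_+\le C(\lambda d_-+W).\tag{19}$$

Each stage starts from a $\lambda$-stable set $T$. Suppose $W\le\lambda s$, and define $\Xi(T')\triangleq Q(T')-Q(S)+\frac34\lambda d(T')$. Moving group $j$ lowers $\Xi$ by at least $\lambda B_j/4$. By (16) and (19), every set $T'$ visited in the stage satisfies
$$\Xi(T)\le C\lambda s,\qquad\Xi(T')\ge\tfrac12\lambda d(T')-2\lambda s.$$
Thus $d(T')$ plus the total size moved is at most $4(C+2)s$. With $K_0\triangleq4(C+2)$, the stage is not discarded.

The final set is therefore $\lambda$-stable with either $\lambda=a_1$ or $\lambda s<W$. In both cases $\lambda d_-\le a_1d_-+W$, and (19) completes the proof. □

The next lemma shows that selection errors are profitable, up to a multiple of $W$. The variance saved on omitted groups outweighs both their bias and the cost of false inclusions.

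**Lemma 13.** *For suitable $a_1$ and $a_2$ depending only on $\kappa$,*
$$\nu(\hat T)+d_+(\hat T)\le\frac{d_-(\hat T)}{8\kappa}+CW.\tag{20}$$

*Proof.* Let $U_0\triangleq\hat T\setminus S$, $U_1\triangleq(S\cap T)\setminus\hat T$, and $E_1\triangleq a_1d_-(\hat T)+W$. Note that $d_-(\hat T)=d_-(T)+d(U_1)$. By Lemma 12, the quantities $\nu(T)$, $E(T)$, $\epsilon d(U_0)$, and $\epsilon d(U_1)$ are all at most $CE_1$. Hence (15) and Lemma 10 give
$$a_2d(U_0)\le\sum_{j\in U_0}q_j(T)\le CE_1.$$

A group in $U_1$ either has score at most $a_2B_j$ or was removed by the limit of $k$ groups. If that limit was used, then $|\hat T|=k\ge|S|$, so $|U_1|\le|U_0|$. Also, each group removed by the limit has a score no larger than those of the retained groups, which are positive. In all cases,
$$\sum_{j\in U_1}q_j(T)\le a_2d(U_1)+\sum_{j\in U_0}q_j(T).$$
By (15), $\bar q(T,U_1)\le2a_2d(U_1)+CE_1$. Since $\nu(\hat T)=\nu(T)+\|x_{U_1}^*\|^2$, Lemma 10 yields
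$$\nu(\hat T)+d_+(\hat T)\le4\kappa a_2d_-(\hat T)+CE_1/a_2.$$
Take $a_2=1/(64\kappa^2)$, and then take $a_1$ with $Ca_1/a_2\le1/(16\kappa)$. □

**Theorem 14.** (exact minimax risk) *For every $\kappa\ge1$, there exist $K,C_0,c>0$ and parameters of Algorithm 2 with the following property. If (A1) holds and every group has at least $C_0\log m$ coefficients, then the output $\hat x\in\Theta_k$ dominates the oracle with constant $c$. It is exactly minimax for both losses, and*
$$\inf_{\hat x}\sup_{x^*\in\Theta_k}\mathbb E\|A(\hat x-x^*)\|^2=s,\qquad\inf_{\hat x}\sup_{x^*\in\Theta_k}\mathbb E\|\hat x-x^*\|^2=\max_{|T|=k}\operatorname{tr}G_T^{-1}.$$

*Proof.* Let $D\triangleq d(\hat T\triangle S)$ and $\Delta\triangleq\bar x-x^o$. By (20), $D\le\frac98d_-(\hat T)+CW$. Since $\epsilon\le1/16$, inequalities (17), (18), and (20) give
$$\ell(\bar x)-\ell(x^o)\le-\tfrac{13}{16}d_-(\hat T)+\epsilon D+CW\le-\tfrac12D+CW,\qquad\|\Delta\|^2\le C(D+W).\tag{21}$$

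Step 4 returns $\hat x=\bar x-a_3\Phi(\bar x)$, where $\Phi$ corresponds to the James–Stein penalty with $\tau_j^2=B_j$. In this proof, put
$$g\triangleq\Lambda^\top\Lambda\xi,\qquad V\triangleq W+\sum_{j=1}^m(\|g_j\|^2-2\kappa B_j)_+.$$
Each $g_j$ has covariance at most $\kappa I$. By (5) and Lemma 11, $\mathbb EV^2\le Ce^{-cB}$ when $C_0$ is large.

Since $h_j=1$ outside $S$, we have $\sum_{j\in S\cup\hat T}\|g_j\|^2h_j\le2\kappa(H+D)+V$. Thus (6) and (8) imply
$$|\langle g,\Phi(\bar x)-\Phi(x^o)\rangle|\le C\|\Delta\|\sqrt{H+D+V},\qquad\|\Phi(\bar x)\|\le C(\sqrt H+\|\Delta\|).$$
Expanding the loss with $\bar x-x^*=\xi+\Delta$, and using (21), we get
$$\begin{aligned}\ell(\hat x)&\le\ell(\bar x)-2a_3\langle g,\Phi(\bar x)\rangle+2a_3\|\Delta\|\|\Phi(\bar x)\|+a_3^2\|\Phi(\bar x)\|^2\\&\le\ell(\bar x)-2a_3\langle g,\Phi(x^o)\rangle+Ca_3\sqrt{(D+V)H}+Ca_3(D+V)+Ca_3^2H\\&\le\ell(\bar x)-2a_3\langle g,\Phi(x^o)\rangle+\tfrac12(D+V)+C'a_3^2H.\end{aligned}$$
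The last line holds for small $a_3$, with $C'$ independent of $a_3$. Combining it with (21) gives (i) of Lemma 3 for
$$Z\triangleq2a_3\langle g,\Phi(x^o)\rangle-C'a_3^2H.$$

For (ii), suppose $|S|=k$ and $\Gamma\le1$. Then $\|x_j^*\|^2\ge B_j^2/(2\Gamma)$ for all $j\in S$. If $\hat T\ne S$, some active group is omitted, because $|\hat T|\le k$. Inequality (20) then forces $W\ge cB^2/\Gamma$. Hence $V\le c_1B^2/\Gamma$ implies $\hat T=S$ when $c_1$ is small. In that case $\bar x=x^o$, and the first line of the expansion gives $\ell(\hat x)\le\ell(x^o)-Z$, after enlarging $C'$ if necessary.

Finally, for $j\in S$, the matrix $\operatorname{Cov}(g_j,x_j^o)$ is $I$ or a diagonal block of $G_S^{-1}$. By (6) and (7), $\mathbb EZ\ge(ca_3-C'a_3^2)\mathbb EH$ for large $B$. Choosing $a_3$ small and using (8) gives (iii). Lemma 3 and Proposition 1 complete the proof. □

By Theorem 8, the order $\log m$ of the group size cannot be improved for any fixed $\kappa$.

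## 5 Conclusion

We showed that not knowing the active groups has no minimax cost once the groups have logarithmic size. Under the sparse Riesz condition, a polynomial-time estimator is strictly better than the oracle at every signal with $k$ nonzero groups. For nearly orthogonal designs, logarithmic group penalties achieve this down to the sharp threshold $2\log m/(1-\log2)$.

We did not optimize $B_0$, $\delta$, or $C_0$, and the theorems do not cover the groups of size five used in the simulations of [14]. Explicit constants for small groups, unknown noise levels, and generalized linear models remain to be studied.

## References

[1] A. Beck and Y. C. Eldar, *Sparsity constrained nonlinear optimization: Optimality conditions and algorithms*, SIAM J. Optim., 23 (2013), pp. 1480–1509.

[2] L. Birgé and P. Massart, *Gaussian model selection*, J. Eur. Math. Soc., 3 (2001), pp. 203–268.

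[3] T. Blumensath and M. E. Davies, *Iterative hard thresholding for compressed sensing*, Appl. Comput. Harmon. Anal., 27 (2009), pp. 265–274.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] T. T. Cai, *Adaptive wavelet estimation: A block thresholding and oracle inequality approach*, Ann. Statist., 27 (1999), pp. 898–924.

[6] E. J. Candès, M. B. Wakin, and S. Boyd, *Enhancing sparsity by reweighted $\ell_1$ minimization*, J. Fourier Anal. Appl., 14 (2008), pp. 877–905.

[7] A. Dey and D. Donoho, *Optimal vector compressed sensing using James Stein shrinkage*, arXiv:2505.00326, (2025).

[8] D. Donoho, I. Johnstone, and A. Montanari, *Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising*, IEEE Trans. Inform. Theory, 59 (2013), pp. 3396–3433.

[9] J. Fan and R. Li, *Variable selection via nonconcave penalized likelihood and its oracle properties*, J. Amer. Statist. Assoc., 96 (2001), pp. 1348–1360.

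[10] E. I. George, *Minimax multiple shrinkage estimation*, Ann. Statist., 14 (1986), pp. 188–205.

[11] J. Huang, P. Breheny, and S. Ma, *A selective review of group selection in high-dimensional models*, Statist. Sci., 27 (2012), pp. 481–499.

[12] W. James and C. Stein, *Estimation with quadratic loss*, in Proc. Fourth Berkeley Symp. Math. Statist. Probab., vol. 1, 1961, pp. 361–379.

[13] C. Ke, M. Ahn, S. Shin, and Y. Lou, *Iteratively reweighted group lasso based on log-composite regularization*, SIAM J. Sci. Comput., 43 (2021), pp. S655–S678.

[14] C. Ke, S. Shin, Y. Lou, and M. Ahn, *A generalized formulation for group selection via ADMM*, J. Sci. Comput., (2024).

[15] H. Leeb and B. M. Pötscher, *Sparse estimators and the oracle property, or the return of Hodges' estimator*, J. Econometrics, 142 (2008), pp. 201–211.

[16] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, *Oracle inequalities and optimal inference under group sparsity*, Ann. Statist., 39 (2011), pp. 2164–2204.

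[17] M. Ndaoud, *Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach*, arXiv:2008.12236, (2020).

[18] P. Rigollet and A. B. Tsybakov, *Sparse estimation by exponential weighting*, Statist. Sci., 27 (2012), pp. 558–575.

[19] S. Sardy, *Smooth blockwise iterative thresholding: A smooth fixed point estimator based on the likelihood's block gradient*, J. Amer. Statist. Assoc., 107 (2012), pp. 800–813.

[20] C. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981), pp. 1135–1151.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] M. Yuan and Y. Lin, *Model selection and estimation in regression with grouped variables*, J. R. Stat. Soc. Ser. B, 68 (2006), pp. 49–67.

[23] C.-H. Zhang and J. Huang, *The sparsity and bias of the Lasso selection in high-dimensional linear regression*, Ann. Statist., 36 (2008), pp. 1567–1594.

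[24] T. Zhang, *Adaptive forward-backward greedy algorithm for learning sparse representations*, IEEE Trans. Inform. Theory, 57 (2011), pp. 4689–4708.

[25] H. H. Zhou and J. T. G. Hwang, *Minimax estimation with thresholding and its application to wavelet analysis*, Ann. Statist., 33 (2005), pp. 101–125.

## A Examples of penalties

In each example, $p'$ is positive with $p'(0)=1$, and $p'(t)\asymp1/t$ and $p''(t)=O(t^{-2})$ as $t\to\infty$. It remains to compute $\inf p''$ and $\theta$.

- *Group LOG* [13, 14]. Let $p(t)=\gamma\operatorname{arsinh}(t/\gamma)$. Up to an additive constant, the penalty in (4) is $\gamma\tau^2\log(\sqrt{\|x_j\|^2+\varepsilon}+\|x_j\|)$ with $\varepsilon=\gamma^2\tau^2$. We have $\inf p''=-2/(3\sqrt3\gamma)$. With $u=t/\sqrt{t^2+\gamma^2}$, we get $p'(t)(t+p'(t))=1-u^2+\gamma u$. Thus $\gamma=2/5$ satisfies (P1)–(P2) with $\theta=1.04$. We may take $\alpha=1.92$ and $\beta=1/7.5$ in Theorem 7, because $\mathcal I(1.92)>0.1338$.

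- *Log-sum* [6]. Let $p(t)=\gamma\log(1+t/\gamma)$ with $1<\gamma<2$. Then $\inf p''=-1/\gamma$. With $u=p'(t)\in(0,1]$, we get $p'(t)(t+p'(t))=u^2+\gamma(1-u)$, so $\theta=\gamma$.

- *James–Stein.* Let $p(0)=0$ and $p'(t)=(\sqrt{t^2+4}-t)/2$. Then $\inf p''=-1/2$ and $p'(t)(t+p'(t))=1$. Hence $\theta=1$ and $\Phi(y)=\min\{1,\tau^2/\|y\|^2\}\,y$.
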